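# Which Variational Families Inherit Frequentist Consistency?

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how consistency passes between variational families of different sizes. Let $S$ be the set of all $k$ for which variational inference with mixtures of $k$ mean field normals is consistent. For arbitrary losses and data, $S$ is empty or contains $1$. No other restriction exists: every such set occurs in a smooth, identifiable and well-specified model with independent data, a normal prior and a consistent exact posterior. If near-ties in the objective may be broken favourably, exactly one further law appears: consistency for infinitely many $k$ forces consistency for all $k$. Lastly, consistency of the mean field normal family need not pass to any location-scale family containing another bounded density with three moments. These results show that the base family strategy of Knoblauch (2019) holds for mixtures in the reverse direction only. A condition on the optimal objective values restores the forward direction.

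## 1 Introduction

A prior $\pi$, a loss $\ell$ and observations $x_{1:n}$ determine the generalized Bayesian posterior (Bissiri et al., 2016), whose density is proportional to

$$\Lambda_n(\theta)=\pi(\theta)\exp\Big\{-\sum_{i=1}^n\ell(\theta,x_i)\Big\}.$$

Variational Inference (VI) replaces this posterior by the closest member of a tractable family. When the fit is poor, a common remedy is to enlarge the family, for instance by adding mixture components (Jaakkola and Jordan, 1998). This can only improve the objective. Its effect on inference is less clear: Turner and Sahani (2011) observed that tighter bounds can give more biased estimates.

Many sufficient conditions for the consistency of VI are known. They cover regular parametric models (Wang and Blei, 2019), tempered posteriors (Alquier and Ridgway, 2020; Yang et al., 2020) and models with suitable tests (Zhang and Gao, 2020). Nguyen et al. (2026) show that VI is consistent whenever the posterior is consistent and the approximation error stays bounded. Mildner et al. (2025) treat general divergences under a uniform separation condition on the empirical loss. Where such criteria apply to a general family, they ask it to contain one good element. They therefore pass to every larger family, and cannot reveal whether consistency itself does.

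That it does is asserted by the *base family strategy* of Knoblauch (2019, Theorem 3), which is used there to pass from mean field normals to normal mixtures. This suggests the question studied here. **For which sets $S$ can VI with $k$ mixture components be consistent exactly when $k\in S$?** The strategy predicts that $1\in S$ forces $S=\mathbb N$. This paper gives the complete answer. For example, VI can be consistent precisely when $k$ is one or a prime, but it cannot be consistent precisely when $k$ is a prime.

The examples rely on parameters that fit the sample by accident. This mechanism is familiar from Barron et al. (1999), Zhang (2006) and Grünwald and Langford (2007). Here the accident must have a prescribed size and shape, which is arranged through the interpolation property of the codes of Reed and Solomon (1960).

Section 2 states the problem and outlines the argument. Sections 3 and 4 give notation and assumptions. Section 5 states the results with proof sketches, and Appendix A contains the full proofs.

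## 2 Variational Inference with Mixtures

### 2.1 Consistent families

The problem considered is Generalized Variational Inference (Knoblauch et al., 2022) with an arbitrary loss and the Kullback–Leibler divergence (KLD) as uncertainty quantifier. Its objective is

$$F_n(q)=\mathbb E_q\Big[\sum_{i=1}^n\ell(\theta,x_i)\Big]+\mathrm{KLD}(q\|\pi).$$

Let $\mathcal Q_1$ be a base family of densities on $\mathbb R^d$. Let $\mathcal Q_k$ consist of the mixtures of at most $k$ of its members, and put $F_{n,k}=\inf_{\mathcal Q_k}F_n$. Fix a data sequence and a target $\theta^*$.

**Definition 1.** A *solution sequence* for a family $\mathcal Q$ is a sequence $q_n\in\mathcal Q$ with $F_n(q_n)-\inf_{\mathcal Q}F_n\to0$. It is *consistent* if it converges weakly to $\delta_{\theta^*}$. Write

$$S=\{k:\text{every solution sequence for }\mathcal Q_k\text{ is consistent}\},$$
$$\overline S=\{k:\text{some solution sequence for }\mathcal Q_k\text{ is consistent}\}.$$

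Thus $S\subseteq\overline S\subseteq\mathbb N=\{1,2,\dots\}$. For $k\notin\overline S$, no way of breaking near-ties gives consistency.

### 2.2 Classifying consistent families: An overview

Call $e^{-F_n(g)}$ the *evidence* of a density $g$. A mixture collects the evidence of its components and pays a penalty for their overlap. The penalty does not depend on the data. A *decoy*, meaning a component away from $\theta^*$, has negligible overlap with components near $\theta^*$. It is therefore used as soon as its evidence exceeds the marginal contribution of one of them.

The argument has three steps:

1. Exchanging components between optimal mixtures gives the restrictions on $S$ and $\overline S$.
2. Polynomial interpolation plants a single decoy of prescribed evidence at selected sample sizes.
3. The loss near $\theta^*$ is shaped so that the $k$-th component, and no other, contributes less than the decoy.

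## 3 Preliminaries

Write $B_\varepsilon$ for the ball of radius $\varepsilon$ around $\theta^*$, and $\mathrm{TV}$ for total variation distance. Densities are identified with their measures. The notation $\mathrm{KLD}(q\|\Lambda)=\int q\log(q/\Lambda)$ is also used for unnormalized $\Lambda$, so that $F_n(q)=\mathrm{KLD}(q\|\Lambda_n)$. The mean field normal family, with diagonal covariance matrices, is $\mathcal Q_{\rm MFN}$.

All examples belong to the following class.

**Definition 2.** A *smooth model* is an identifiable dominated family $\{P_\theta:\theta\in\mathbb R^d\}$ whose densities are $C^\infty$ in $\theta$, with the following specifications.

- The data are iid from $P_0$, and $\theta^*=0$.
- The prior is $\mathcal N(0,I_d)$, and $\ell=-\log(p_\theta/p_0)$.
- The risk $\mathbb E\,\ell(\theta,x_1)$ is finite, continuous, coercive and $\pi$-integrable.

## 4 Assumptions

The positive results use two assumptions. Neither requires independence, a law of large numbers or continuity of the loss.

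**Assumption 1.** For every $n$ and $g\in\mathcal Q_1$, the total loss is $g$-integrable and $\mathrm{KLD}(g\|\pi)<\infty$. Moreover, $F_{n,1}>-\infty$.

**Assumption 2.** For every $\varepsilon>0$,
$$\lim_{\delta\to0}\ \sup\{g(B_\delta):g\in\mathcal Q_1,\ g(B_\varepsilon^c)\ge\varepsilon\}=0 .$$

**Remark 1.** Assumption 2 prevents a base density from collapsing onto $\theta^*$ with only part of its mass. Every family of normals satisfies it. Indeed, $g(B_\varepsilon^c)\ge\varepsilon$ gives $\mathbb E_g(\theta_j-\theta_j^*)^2\ge\varepsilon^3/d$ for some $j$, and the $j$-th marginal density is then uniformly bounded near $\theta_j^*$.

## 5 Main Results

The first result shows that consistency passes downwards.

**Theorem 1 (Downward inheritance).** Under Assumptions 1 and 2, for every data sequence:

- (a) each of $S$ and $\overline S$ is empty or contains $1$;
- (b) $\overline S$ is finite or equals $\mathbb N$.

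*Proof sketch.* If a decoy is the best single density, it can replace any component of a consistent mixture at no loss. This gives (a). For (b), every component of a large consistent mixture contributes at least as much as a decoy. Some of these components barely overlap a given small mixture, so they can replace its decoys. See Appendix A.2. ∎

These are the only laws, even for ordinary Bayesian inference in a correct model.

**Theorem 2 (Classification).** Let $d\ge1$ and $\mathcal Q_1=\mathcal Q_{\rm MFN}$. Let $S\subseteq\overline S\subseteq\mathbb N$ be any sets satisfying (a) and (b). There is a smooth model in which, almost surely:

- the sets of Definition 1 are $S$ and $\overline S$;
- exact minimizers of $F_n$ over $\mathcal Q_k$ exist, and are consistent if and only if $k\in S$;
- the exact posterior is consistent.

*Proof sketch.* Near $0$, the posterior is made to consist of one wide bump and many narrow ones. The wide bump has slightly more evidence than a narrow one, which has slightly more than the decoy. However, the wide bump overlaps each narrow bump by more than the latter's advantage over the decoy. One component then selects the wide bump. Two select the wide bump and the decoy. Three or more select narrow bumps only. Adding $k-2$ heavier bumps moves the failure from two components to $k$. Different values of $k$ are made to fail at different sample sizes. See Appendices A.3–A.5. ∎

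The next result shows that upward inheritance fails for other enlargements too, even when the model is regular at the truth.

**Theorem 3 (No upward inheritance).** Let $r\notin\mathcal Q_{\rm MFN}$ be a bounded density on $\mathbb R^d$ with finite third moment. There is a smooth model that equals the normal location model for $\theta$ near $0$, up to ancillary coordinates, and in which almost surely:

- every solution sequence for $\mathcal Q_{\rm MFN}$ is consistent;
- no solution sequence is consistent for any family containing all densities $\sigma^{-d}r((\cdot-a)/\sigma)$, $a\in\mathbb R^d$, $\sigma>0$.

*Proof sketch.* Plant a decoy shaped like $r$. Mean field normals recover only a fraction of its mass as evidence, while $r$ recovers almost all of it. Choose that mass so that the evidence at $0$ infinitely often lies between the two values. See Appendix A.6. ∎

This covers correlated normals for $d\ge2$, normal mixtures, Laplace distributions, and Student's $t$ distributions with more than three degrees of freedom.

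**Remark 2.** The models in Theorems 2 and 3 can be given either of the following additional properties.

- (V1) Empirical loss minimizers exist for every $n$.
- (V2) The Hellinger distance from $P_\theta$ to $P_0$ is bounded away from zero outside each $B_\varepsilon$. Moreover, the failures occur along deterministic sample sizes, so convergence also fails in probability.

Under (V1), Assumptions 1–5 of Knoblauch (2019) hold. The case $S=\overline S=\{1\}$ therefore contradicts Theorem 3 and Corollary 2 of that paper, and $\overline S=\emptyset$ contradicts its Corollary 1. The proofs of its Lemmas 5 and 10 bound a generalization error from above and then use this as a bound on its absolute value.

For mixtures, the strategy can be repaired by a condition involving only optimal objective values.

**Theorem 4 (A valid base family strategy).** Under Assumptions 1 and 2, if $1\in\overline S$ and $F_{n,1}-F_{n,2}\to0$, then $S=\mathbb N$.

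*Proof sketch.* Any decoy with non-negligible evidence would improve the objective when used as a second component. See Appendix A.2. ∎

## 6 Discussion

Theorems 1 and 2 describe all possible patterns of consistency among normal mixtures. Consistency of a mixture family implies consistency of its base family. The converse needs more information, such as the condition in Theorem 4, and consistency of the exact posterior is not enough.

The examples are built to determine which implications hold, and say nothing about how often failures occur in applications. The nontrivial models of Theorem 2 have a risk that is flat to infinite order at the truth in one direction. Both constructions also give most $P_\theta$ a larger support than $P_0$. Finally, the overlap identity used throughout is specific to the KLD. The classification for other uncertainty quantifiers remains open.

## A Details & Proofs

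Section A.1 rewrites the objective, and Section A.2 proves the positive results. Section A.3 builds the decoys. Sections A.4 and A.5 prove Theorem 2, and Section A.6 proves Theorem 3.

### A.1 Evidence and overlap

Fix constants $\kappa_n>0$. Suppressing $n$, put $z(q)=e^{-F_n(q)}/\kappa_n$ and $Z_k=\sup_{\mathcal Q_k}z$. Let $\mathcal C_k$ be the set of sums of $k$ *components* $cg$, with mass $c\ge0$ and shape $g\in\mathcal Q_1$. For $\nu=cq$ with $q\in\mathcal Q_k$, define

$$\Phi(\nu)=c\Big\{1+\log\frac{z(q)}c\Big\}=\int\nu\Big\{1-\log\frac{\kappa_n\nu}{\Lambda_n}\Big\},\qquad\Phi(0)=0.$$

Then $\Phi(cq)\le z(q)$, with equality at $c=z(q)$. Hence $\sup_{\mathcal C_k}\Phi=Z_k$.

The next lemma is an unnormalized form of the mixture decomposition of Jaakkola and Jordan (1998).

**Lemma 1.** Let $J(\alpha,\beta)=\int\{\alpha\log(1+\beta/\alpha)+\beta\log(1+\alpha/\beta)\}$. Then

$$\Phi(\alpha+\beta)=\Phi(\alpha)+\Phi(\beta)-J(\alpha,\beta),\qquad\int\min(\alpha,\beta)\le J(\alpha,\beta)\le2\int\sqrt{\alpha\beta}.\tag{1}$$

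The overlap $J$ is increasing and subadditive in each argument. For probability weights $w_i$,

$$F_n\Big(\sum_{i\le k}w_ig_i\Big)\ge\sum_{i\le k}w_iF_n(g_i)-\log k.\tag{2}$$

*Proof.* The identity follows by expanding $\Phi$. In each argument, the integrand of $J$ is increasing, concave and zero at zero. It equals $2\alpha\log2$ when $\alpha=\beta$. These facts and $\log(1+t)\le\sqrt t$ give the claims about $J$. For (2), bound the mixture below by $w_ig_i$ inside the logarithm and use $\sum w_i\log w_i\ge-\log k$. ∎

In particular, $Z_1\le Z_k\le kZ_1$. Call $\nu_n\in\mathcal C_k$ *near-optimal* if $\Phi(\nu_n)=Z_k-o(1)$. Suppose $Z_1$ is bounded away from $0$ and $\infty$. Then a solution sequence $q_n$ gives the near-optimal sequence $z(q_n)q_n$. Conversely, a near-optimal sequence has mass bounded away from $0$ and $\infty$, and normalizes to a solution sequence.

**Lemma 2.** If $\mathcal G_n\subseteq\mathcal Q_1$ and $\inf_{\mathcal G_n}F_n-F_{n,1}\to\infty$, then every solution sequence for $\mathcal Q_k$ gives vanishing total weight to shapes in $\mathcal G_n$.

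*Proof.* By (2), $\sum_iw_i\{F_n(g_i)-F_{n,1}\}\le\log k+o(1)$. All terms are non-negative. ∎

### A.2 Inheritance

Choose $\kappa_n$ so that $Z_1=1$. A sequence of measures of bounded mass *concentrates* if its mass outside each $B_\varepsilon$ tends to zero. A sequence $g_n\in\mathcal Q_1$ *strays* if $g_n(B_\varepsilon^c)\ge\varepsilon$ for a fixed $\varepsilon>0$.

If $\nu_n$ concentrates, $g_n$ strays and $c_n$ is bounded, then

$$J(\nu_n,c_ng_n)\to0.\tag{3}$$

To see this, split $\int\sqrt{\nu_ng_n}$ over $B_\delta$ and its complement. Then apply Cauchy–Schwarz and Assumption 2.

**Proof of Theorem 1.**

*Part (a) for $S$.* Suppose $k\in S$ and $1\notin S$. Along a subsequence, some straying $g_n$ has $z(g_n)\to1$. Take a near-optimal $\nu_n\in\mathcal C_k$, which must concentrate. Deleting one component lowers $\Phi$ by at most $1$. By (3), adding $g_n$ then raises it by $1-o(1)$. The new sequence is near-optimal and does not concentrate, a contradiction.

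*An exchange inequality.* Suppose $k\notin\overline S$. There are $\gamma\in(0,1)$ and a subsequence along which $z(q)\le Z_k-\gamma$ for all $q\in\mathcal Q_k$ with $q(B_\gamma^c)\le\gamma$. Otherwise, a diagonal choice would give a consistent solution sequence. Work along this subsequence. Since $\Phi>1-\gamma$ bounds the mass from below,

$$\Phi(\nu_n')\le Z_k-\gamma\quad\text{eventually, for every concentrating }\nu_n'\in\mathcal C_k.\tag{4}$$

Take a near-optimal sequence in $\mathcal C_k$. Pass to a further subsequence on which each of its shapes concentrates or strays. Let $\beta_n$ be the sum of the components with concentrating shapes. Let $p$ be the number of straying shapes, so that $p\ge1$ by (4), and let $z_n$ be the largest value of $z$ among them. By (1),

$$\Phi(\beta_n)+pz_n\ge Z_k-o(1).\tag{5}$$

Now let $K\in\overline S$, and take a concentrating near-optimal sequence $\nu_n=\sum_{j\le K}\nu_{n,j}$ in $\mathcal C_K$. Replace $\nu_{n,j}$ by the best straying shape, with mass $z_n$. The result has $\Phi\le Z_K$, so (3) gives

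$$\Phi(\nu_{n,j})-J(\nu_{n,j},\nu_n-\nu_{n,j})\ge z_n-o(1)\qquad(j\le K).\tag{6}$$

*Part (a) for $\overline S$.* If $k=1$, then (5) and (6) give $\Phi(\nu_{n,1})\ge1-o(1)$, contradicting (4). So $1\notin\overline S$ forces $\overline S=\emptyset$.

*Part (b).* Let $K>k$. For large $n$, the mass of $\beta_n$ is at most $3k$. By (6) and $\Phi(\nu_{n,j})\le1$, each $\nu_{n,j}$ has mass at most $3$ and satisfies $\int\nu_{n,j}\log(\nu_n/\nu_{n,j})\le2$. The sets $E_j=\{\nu_{n,j}>\nu_n/\sqrt K\}$ therefore satisfy

$$\nu_{n,j}(E_j^c)\le4/\log K.$$

Each point lies in at most $\sqrt K$ of these sets. Hence some set $I$ of $p$ indices has $\sum_{j\in I}\beta_n(E_j)\le3k^2/\sqrt K$. Put $\nu_{n,I}=\sum_{j\in I}\nu_{n,j}$. Cauchy–Schwarz on $E_j$ and $E_j^c$ gives $J(\beta_n,\nu_{n,I})\le C_k/\sqrt{\log K}$.

By (6) and monotonicity of $J$, $\Phi(\nu_{n,I})\ge pz_n-o(1)$. Together with (5), this yields

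$$\Phi(\beta_n+\nu_{n,I})\ge Z_k-C_k/\sqrt{\log K}-o(1).$$

This sequence lies in $\mathcal C_k$ and concentrates. Thus (4) gives $\log K\le(C_k/\gamma)^2$, and $\overline S$ is finite. ∎

**Proof of Theorem 4.** Let $g_n'$ be a consistent solution sequence for $\mathcal Q_1$. If $g_n$ strays along a subsequence, (3) gives

$$Z_2\ge\Phi(g_n'+z(g_n)g_n)\ge1+z(g_n)-o(1).$$

By hypothesis $Z_2\to1$, so $z(g_n)\to0$. Apply Lemma 2 to $\{g:g(B_\varepsilon^c)\ge\varepsilon\}$ for each $\varepsilon$. ∎

### A.3 Planting decoys

From now on, $\mathcal Q_1=\mathcal Q_{\rm MFN}$, $\pi=\mathcal N(0,I_d)$ and $\theta^*=0$. Let $A=[-1,1]^d$, and write $\|\cdot\|$ for the maximum norm.

**Background.** For $y\sim\mathcal N(0,I_d)$, let

$$\ell^0(\theta,y)=W(\theta)+\tfrac12|\varphi(\theta)|^2-\varphi(\theta)\cdot y.$$

Here $W$ and $\varphi$ are smooth and $0\le W\le2|\theta|^2$. Outside $A$, $\varphi=0$ and $W\ge|\theta|^2$. The set $\{W=0\}$ is a closed ball around $0$, possibly $\{0\}$, on which $\varphi(\theta)=\theta$.

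Let $F_n^0$ and $\Lambda_n^0$ correspond to $\ell^0$. The average loss is $W+\frac12|\varphi-\bar y_n|^2-\frac12|\bar y_n|^2$. Hence, almost surely and uniformly in $q$,

$$F_n^0(q)\ge c_\varepsilon n\,q(B_\varepsilon^c)-o(n),\qquad c_\varepsilon>0.\tag{7}$$

**Stages.** The decoy has density $f_*\propto e^{-v}$. The function $v>0$ is smooth, and equals $|u|^2/2$ plus a constant outside a compact set. Stage $m$ plants a copy of mass $b_m$ at sample sizes near $n_m$, and the copy is tested with a density $r$. Two settings are used:

- (I) $d=1$, $r=f_*=\mathcal N(0,1)$, $b_m=(1+1/m)\pi(0)n_m^{-1/(8m)}$ and $R_m=(\log n_m)^{2/3}$.
- (II) $r$ is as in Theorem 3, $b_m=b_0n_m^{-d/2}$ for a constant $b_0$, and $R_m=n_m^{2/5}$.

In both settings, as $n_m\to\infty$, the quantity $R_m^db_m$ decays like a power of $n_m$, and

$$n_m\log n_m\;r(\|u\|>R_m)\to0.\tag{8}$$

The integers $n_m>2n_{m-1}$ are chosen successively. The symbol $o_m(1)$ denotes a deterministic quantity that tends to zero as $n_m\to\infty$ with earlier stages fixed. Each stage involves finitely many such quantities. They can therefore be made smaller than any prescribed tolerance, and in particular summable in $m$.

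**Data.** Fix $\xi_m=2^{-m}$ for (V1), or $\xi_m=1$ for (V2). Dropping the index $m$ where convenient, choose a prime $M\in[n_m^{8d},2n_m^{8d}]$ and put $N=\lceil\xi n_m+n_m^{2/3}\rceil$.

An observation $x$ consists of $y$ and, for each stage, a uniform point $(a,a')\in\mathbb F_M^2$ and a mark that is present with probability $\xi$. All these variables are independent. Call their joint law $\mu$. For each of the $M^N$ polynomials $P$ over $\mathbb F_M$ of degree below $N$, set

$$h_P(x)=\begin{cases}(1-M^{-3})M\,1\{P(a)=a'\}+M^{-3}&\text{if }x\text{ is marked},\\1&\text{otherwise.}\end{cases}$$

Then $M^{-3}\le h_P\le M$, $\mathbb Eh_P=1$ and $\mathbb E[-\log h_P]\ge\xi\log M$.

**Loss.** Let $\vartheta_m=(10m,0,\dots,0)$, and define $\sigma$ by

$$M^N\sigma^d\,\pi(\vartheta_m)\int e^{-v}=b_m.\tag{9}$$

Thus $\sigma$ is exponentially small in $n_m$. Give the polynomials disjoint open cubes $C_P$, called *cells*, with centres $\theta_P$ and half-side $8R\sigma$. Their total volume $V_m$ is a fixed multiple of $R^db_m$. Hence $V_m\log M=o_m(1)$, and the cells can be placed within $o_m(1)$ of $\vartheta_m$.

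On $C_P$, write $u=(\theta-\theta_P)/\sigma$ and take smooth cutoffs $\psi_1,\psi_2$ with values in $[0,1]$. The first is $1$ for $\|u\|\le R$ and $0$ for $\|u\|\ge2R$. The second is $1$ for $\|u\|\le6R$ and $0$ for $\|u\|\ge7R$. Define

$$\ell(\theta,x)=\psi_1\Big\{\frac{v(u)}{n_m}-\log h_P(x)\Big\}+(1-\psi_1)W(\theta)+2(\psi_2-\psi_1)\log M.$$

Outside all cells, put $\ell=\ell^0$.

Take $n_m$ so large that $\xi\log M\ge m$, and that $W\le\log M$ and $v\le n_m$ on the cells. On $C_P$ it follows that $|\ell-\ell^0|\le7\log M$, and

$$\ell-\ell^0\ge2\log M\,\big(1\{2R<\|u\|\le6R\}-1\{\|u\|\le2R\}\big).\tag{10}$$

Only finitely many test densities are used at each stage, and all are bounded. Later cells can therefore be given so little volume that they change the objective of these densities by $o_m(1)$ for all $n\le2n_m$. Require also $\sum_{l>m}V_l\le n_m^{-2d}$ and $\sum_mV_m\le1$.

**Lemma 3.** The loss $\ell$ comes from a smooth model satisfying Assumption 1 almost surely. If $\xi_m=2^{-m}$, empirical loss minimizers exist. If $\xi_m=1$, the Hellinger separation in (V2) holds.

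*Proof.* Outside the cells, $\mathbb Ee^{-\ell}=e^{-W}$. Inside, Jensen's inequality gives $\mathbb Ee^{-\ell}<1$. Let $P_\theta$ equal $e^{-\ell(\theta,\cdot)}\mu$ on the data space, and distribute the missing mass as $\mathcal N(\theta,I_d)$ on a disjoint copy of $\mathbb R^d$. Then $P_0=\mu$, and the densities are smooth in $\theta$. The added part identifies $\theta$ when $W>0$, and the law of $y$ identifies it otherwise.

The risk is $W+|\varphi|^2/2$ outside the cells, and at least $\min(m,W)$ on those of stage $m$. It is thus coercive. It is $\pi$-integrable because $\sum_mV_m\log M_m<\infty$. The same bound and $\mathbb E\int\Lambda_n\le1$ give Assumption 1.

If $\xi_m=2^{-m}$, discard the null set of observations with infinitely many marks. The total loss is then non-negative outside a compact set and zero at $0$, so it attains its minimum.

If $\xi_m=1$, then $\mathbb E\sqrt{h_P}\le2M^{-1/2}$. By Jensen's inequality, the Hellinger affinity $\mathbb Ee^{-\ell/2}$ is at most $e^{-1/2}$ on the cells. Elsewhere it equals $e^{-W/2-|\varphi|^2/8}$. ∎

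Put $w_n(P)=M^{-N}\prod_{i\le n}h_P(x_i)$. Call $n$ *critical* for stage $m$ if exactly $N$ of the first $n$ observations are marked for that stage. When $\xi_m=1$, the only critical time is $N$, which gives the deterministic sample sizes in (V2).

**Lemma 4 (Interpolation).** With probability $1-o_m(1)$, stage $m$ has the following properties.

- (i) Critical times exist and lie in $[n_m,n_m+n_m^{3/4}]$. At these times one polynomial, the *winner*, has $w_n(P)\ge1-1/M$.
- (ii) $\sum_Pw_n(P)\le1$ for all $n$, and $\sum_Pw_n(P)\le n^{-2d}$ for $n\ge2n_m$.
- (iii) $w_n(P)\le n^{-2d}$ unless $n$ is critical and $P$ is the winner.

*Proof.* The first $N$ marked points have distinct first coordinates with probability at least $1-N^2/M$. In that case, evaluation at these coordinates is a bijection from the polynomials to $\mathbb F_M^N$. After $t\le N$ marks, therefore, $\sum_Pw_n(P)=1$ and $w_n(P)\le M^{t-N}$. After $N$ marks, the interpolating polynomial has weight at least $1-NM^{-3}$, and

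$$\sum_P\sqrt{w_n(P)}\le\{1+(M-1)M^{-2}\}^N\le e.$$

Each further mark multiplies the conditional expectation of this sum by at most $2M^{-1/2}$. By Markov's inequality, the total weight after $N+t$ marks exceeds $M^{-t/2}$ with probability at most $e(2M^{-1/4})^t$. The sum of these probabilities over $t\ge1$ is $o_m(1)$.

By Hoeffding's inequality, with probability $1-o_m(1)$ the number of marks differs from $\xi n$ by less than $n^{2/3}$ for all $n\ge n_m$. It is then below $N$ at time $n_m$, and above $N+n^{2/3}$ for all $n\ge n_m+n_m^{3/4}$. Since $M^{-1/2}\le(2n_m)^{-2d}$, all claims follow. ∎

By the Borel–Cantelli lemma, almost surely all but finitely many stages have these properties. For each remaining stage, $\sum_Pw_n(P)$ decays exponentially by the strong law. The rest of the appendix works on this event, with $n$ large.

A geometric mean is at most the larger of its terms, so

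$$\Lambda_n\le\pi\max\big\{M^Nw_n(P)e^{-nv(u)/n_m},\,e^{-n}\big\}\quad\text{on }C_P.\tag{11}$$

Write $f_*^{(m)}$ and $r^{(m)}$ for the images of $f_*$ and $r$ under $u\mapsto\theta_P+\sigma u$, where $P$ is the winner of stage $m$.

**Lemma 5 (Only the winner is visible).** Let $g\in\mathcal Q_{\rm MFN}$.

- (i) If the mean of $g$ lies in no cell, then $F_n(g)\ge F_n^0(g)$.
- (ii) If $n$ is critical for stage $m$ and the mean lies in the winner's cell, then
$$e^{-F_n(g)}\le(1+o_m(1))\,b_m\exp\{-2\,\mathrm{TV}(g,f_*^{(m)})^2\}.$$
- (iii) In all other cases, $e^{-F_n(g)}\le2n^{-2d}$.

Moreover, at the critical times of stage $m$,

$$e^{-F_n(r^{(m)})}\ge(1-o_m(1))\,b_m\,e^{-\mathrm{KLD}(r\|f_*)}.\tag{12}$$

*Proof.* On a cell $C$ not containing its mean, $g$ is monotone in some coordinate. Translate the cube $\{\|u\|\le2R\}$ by $4R$ along this coordinate, towards the mean. Its image lies in $\{2R\le\|u\|\le6R\}$ and has at least as much $g$-mass. So (10) gives $\int_Cg(\ell-\ell^0)\ge0$. Summing over cells proves (i).

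If the mean lies in a cell $C$, the same argument gives

$$F_n(g)\ge\mathrm{KLD}(g\,\|\,\Lambda_n1_C+\Lambda_n^01_{C^c}).$$

Let $A'=A+(2,0,\dots,0)$, so that $g(A')\ge g(A)$. Multiplying the second argument by $\exp\{\frac n2(1_{A'}-1_A)\}$ therefore cannot increase the right side. Now $\Lambda_n^0\le\pi e^{n/4}$ on $A$, and $\Lambda_n^0\le\pi e^{-n}$ elsewhere. Hence

$$F_n(g)\ge\mathrm{KLD}(g\,\|\,\Lambda_n1_C+e^{-n/4}\pi).$$

In case (iii), this second argument has mass at most $2n^{-2d}$, by (11) and Lemma 4. In case (ii), (9) and (11) bound it by $(1+o_m(1))b_m$ times a probability density within total variation $o_m(1)$ of $f_*^{(m)}$. Pinsker's inequality gives (ii).

For (12), on the part $\|u\|\le R$ of the winner's cell, the total loss is

$$(n/n_m)v(u)-N\log M+o_m(1).$$

Elsewhere, apart from the negligible later cells, it is at most $n(7\log M+2|\theta|^2)$ outside $A$. On $A$ it is $O(n)$. By (8) and the exponential smallness of $\sigma$, its expectation under $r^{(m)}$ is at most $\mathbb E_rv-N\log M+o_m(1)$. Also,

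$$\mathrm{KLD}(r^{(m)}\|\pi)=\int r\log r-d\log\sigma-\log\pi(\vartheta_m)+o_m(1).$$

Add these two expressions and use (9). ∎

### A.4 Bumps with prescribed evidence

Let $d=1$. For a normal $\phi$ with mean $a$ and standard deviation $\varsigma$, let $\mathcal B(\phi)$ be the set of normals with mean in $[a-\varsigma,a+\varsigma]$ and standard deviation in $[\varsigma/2,2\varsigma]$. By affine invariance and compactness, there is a universal $\rho\in(0,1/10)$ such that

$$e^{-2\mathrm{TV}(g,\phi)^2}\le1-4\rho\ \text{ for normal }g\notin\mathcal B(\phi),\qquad\int\min(g,g')\ge4\rho\ \text{ for }g,g'\in\mathcal B(\phi).\tag{13}$$

For large $T$, put $t_0=0$ and $\phi_0=\mathcal N(0,10^6)$. For $i\ge1$, put

$$t_i=2^iT,\qquad\phi_i=\mathcal N(t_i,1),\qquad\eta_i=\exp\{-10^{-4}t_{\max(i,3)}^2\}.$$

Write $\mathcal B_i=\mathcal B(\phi_i)$ and $\eta=\eta_1=\eta_2=\eta_3$. For large $T$, one has $\eta\le\rho/100$ and $\sum_{l\ge i}\eta_l\le4\eta_i$.

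**Lemma 6 (Overlaps).** For large $T$, all measures $\nu_i=c_ig_i$ with $c_i\in[1/2,2]$ and $g_i\in\mathcal B_i$ satisfy

$$\sum_{l\ge1,\,l\ne i}J(\nu_i,\nu_l)\le\eta_i/100,\qquad J(\nu_0,\nu_i)\ge4\eta_i\qquad(i\ge1).$$

Moreover, $\sum_{i\ge1}J(\nu_0,\nu_i)$ converges uniformly over these measures.

*Proof.* The affinity of $g=\mathcal N(a,\varsigma^2)$ and $g'=\mathcal N(a',\varsigma'^2)$ is

$$\int\sqrt{gg'}=\sqrt{\frac{2\varsigma\varsigma'}{\varsigma^2+\varsigma'^2}}\exp\Big\{-\frac{(a-a')^2}{4(\varsigma^2+\varsigma'^2)}\Big\}.\tag{14}$$

With (1), this gives the uniform convergence. For distinct $i,l\ge1$, it also gives $J(\nu_i,\nu_l)\le4\exp(-t_{\max(i,l)}^2/512)$. The first inequality follows because $t_{\max(i,3)}\le4t_i$ and $16\cdot10^{-4}<1/512$. For the second, both $g_0$ and $g_i$ exceed $c\exp(-8\cdot10^{-6}t_i^2)$ on $[t_i-1,t_i+1]$. ∎

**Lemma 7 (Prescribing the evidence).** For large $T$ and any numbers $|\Delta_i|\le\rho/2$, there is $f=\sum_{i\ge0}\lambda_i\phi_i$ with $|\lambda_i-1|\le\rho$ such that $z_f(g)=e^{-\mathrm{KLD}(g\|f)}$ satisfies

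$$\max_{\mathcal B_i}z_f=1+\Delta_i\quad(i\ge0),\qquad z_f(g)\le1-2\rho\ \text{ for all normal }g\notin\textstyle\bigcup_i\mathcal B_i.$$

*Proof.* The constants below do not depend on $T$ or $\lambda$. Let $D(u)=\min_{i\ge0}|u-t_i|$. Then $f\le Ce^{-cD^2}$, so $g=\mathcal N(a,\varsigma^2)$ satisfies

$$z_f(g)\le C\varsigma\exp(-c\,\mathbb E_gD^2).\tag{15}$$

Because the points $t_i$ double, $[a,a+\varsigma]$ contains an open interval of length $\varsigma/8$ free of them. Hence $\mathbb E_gD^2\ge c\varsigma^2$. Also $\mathbb E_gD^2\ge D(a)^2/2-\varsigma^2$. Thus $z_f(g)\ge1/2$ forces $\varsigma\in[1/C,C]$ and $|a-t_i|\le C$ for some $i$. Enlarge $C$ so that these conditions also hold on $\mathcal B_i$.

The function $u\mapsto\log\{f/(\lambda_i\phi_i)\}(t_i+u)$ lies between $0$ and $C+u^2$. As $T\to\infty$, it tends to zero locally uniformly in $u$, and uniformly in $i$ and $\lambda$. Dominated convergence gives, uniformly over the normals just described,

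$$z_f(g)=(1+o(1))\lambda_ie^{-\mathrm{KLD}(g\|\phi_i)}.$$

Pinsker's inequality and (13) now give the bound $1-2\rho$. Since $f\ge\lambda_i\phi_i$, it also follows that $\zeta_i(\lambda)=\max_{\mathcal B_i}z_f$ lies in $[\lambda_i,\lambda_i+\rho/2]$.

The map $\lambda\mapsto(\lambda_i+1+\Delta_i-\zeta_i(\lambda))_i$ therefore sends $\prod_i[1+\Delta_i-\rho/2,\,1+\Delta_i]$ to itself. It is continuous in the product topology, by dominated convergence and compactness of each $\mathcal B_i$. The Schauder–Tychonoff theorem gives a fixed point. ∎

Fix such a $T$, large enough that $f<1$. Then

$$|f^{(j)}(u)|\le C_j(1+|u|)^jf(u),\qquad0<-\log f(u)\le C(1+u^2).\tag{16}$$

The derivative bound is immediate for the terms with $|u-t_i|\le|u|$. The remaining terms contribute at most $C_je^{-u^2/4}$, which is bounded by a multiple of $\phi_0(u)$.

### A.5 Proof of Theorem 2

If $S=\mathbb N$, use the normal location model, whose posterior lies in $\mathcal Q_{\rm MFN}$. Assume otherwise, and first let $d=1$.

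**Types.** Fix $i_0\ge3$ such that $\sum_{i>i_0}J(\nu_0,\nu_i)\le\eta/100$ in Lemma 6. A *type* $(k,K)$, with $k\ge1$ and $3\le K\le\infty$, specifies the numbers $\Delta_i$.

For $k\ge2$, the indices in $H=\{i_0+1,\dots,i_0+k-2\}$ are *heavy*. The first $K$ positive integers outside $H$ are *light*. Put

$$\Delta_0=2.5\eta,\qquad\Delta_i=\begin{cases}10\eta&i\text{ heavy},\\\eta_i&i\text{ light},\\-\eta&\text{for other }i\ge1.\end{cases}$$

For $k=1$, let all $\Delta_i$ equal $0$ if $K=\infty$, and $-\eta$ otherwise.

Assign types to the stages so that each of the following occurs infinitely often, and no other occurs:

- $(k,\infty)$ for $k\notin S$;
- $(k,K_0)$ for $k\notin\overline S$, where $K_0=3+\max(\overline S\cup\{0\})$.

By condition (b), $K_0$ is finite whenever it is needed.

**Background.** Let $\chi:\mathbb R\to[0,1]$ be smooth, zero exactly on $[-1,1]$, and one outside $[-2,2]$. Let $f_m$ be given by Lemma 7 for the type of stage $m$. Put $s_m=n_m^{-1/(8m)}$, $\varphi=0$ and $W=\sum_{m\ge0}W_m$, where

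$$W_0(\theta)=\chi(2\theta)\theta^2,\qquad W_m(\theta)=-n_m^{-1}\chi(\theta/s_m^2)\log f_m(\theta/s_m).$$

By (16), $\sup W_m/\theta^2$ and the $C^m$ norm of $W_m$ on $[-m,m]$ are at most $C_mn_m^{-1}s_m^{-2m-2}\le C_mn_m^{-1/2}$. So $W$ is smooth, vanishes only at $0$, and is a valid background.

At stage $m$, the earlier $W_l$ vanish on a fixed neighbourhood of $0$. Choose the later stages so that $2n_m\sum_{l>m}W_l\le s_m\theta^2$.

**Step 1: The exact posterior.** Let $n\le2n_m$. The neighbourhood just mentioned contains at least $c_m\log n_m$ of the intervals $|\theta/s_m-t_i|\le1$. On each of them, $e^{-nW}\ge c$. Hence $\Lambda_n(A)\ge c_ms_m\log n_m$, while $V_m=C_ms_m(\log n_m)^{2/3}$. One may therefore require $V_m\le2^{-m}\Lambda_n(A)$ for all $n\le2n_m$.

Also, $W\le2\theta^2$ gives $\Lambda_n(A)\ge cn^{-1/2}$. By (11) and Lemma 4,

$$\frac{\Lambda_n(B_\varepsilon^c)}{\Lambda_n(A)}\le C\sqrt n\,(e^{-c_\varepsilon n}+n^{-2})+\sum_{m:\,2n_m\ge n}2^{-m}\longrightarrow0.$$

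**Step 2: Reduction to the winner.** Testing with $\mathcal N(0,1/n)$ gives $F_{n,1}\le\frac12\log n+C$. Combine this with (7), Lemma 2 and Lemma 5(i), (iii). A solution sequence is then consistent if and only if, along critical times, it gives vanishing weight to shapes with mean in the winner's cell.

**Step 3: Evidence at critical times.** Let $n$ be critical for a large stage $m$. Take $\kappa_n=\pi(0)s_m$, $\omega=m^{-2}$ and $\Delta_*=1/m$.

A normal $g$ has *class* $i\ge0$ if its mean lies in no cell and the law $\tilde g$ of $\theta/s_m$ belongs to $\mathcal B_i$. It has class $*$ if $g\in\mathcal B(f_*^{(m)})$. For large $n_m$:

- (E1) $z(g)\le1+\Delta_i+\omega$ if $g$ has class $i$, and $z(g)\le1-\rho$ if it has no class.
- (E2) For $0\le i\le m$ and for $i=*$, some $g_i$ of class $i$ has $z(g_i)\ge1+\Delta_i-\omega$.
- (E3) Components of classes $*$ and $i\ge0$, with masses at most $2$, have overlap at most $\omega$.

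For means in cells, (E1) follows from Lemma 5 and (13). For other means, use Lemma 5(i) and

$$\Lambda_n^0(s_mu)\le\pi(0)f_m(u)\exp(C\,1\{|u|\le2s_m\}).$$

If $\tilde g$ has standard deviation $\varsigma$, it gives $[-2s_m,2s_m]$ mass at most $\min(1,2s_m/\varsigma)$. With (15), this yields $z(g)\le z_{f_m}(\tilde g)+Cs_m$.

For $i=*$, (E2) is (12). For $i\le m$, rescale the maximizer in Lemma 7. Its tails outside any fixed neighbourhood of $0$ decay faster than every power of $n_m$. Hence the cells and the terms $W_l$ with $l\ne m$ change its objective by $o_m(1)$. Also $n/n_m=1+o_m(1)$, which proves (E2).

Lastly, (E3) follows from (14), because $\sigma/s_m=o_m(1)$.

Write $\hat\nu_i=z(g_i)g_i$. Fix $j$, and take a near-optimal sequence $\nu\in\mathcal C_j$ along the critical times. Below, $o(1)$ refers to $m\to\infty$ with $j$ fixed.

**Step 4: The components have distinct classes.** Take a maximal collection of components of $\nu$ with masses in $[1/2,2]$ and distinct classes. When added back, each remaining component raises $\Phi$ by at most $1-\rho$:

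- If it has no class, this follows from (E1).
- If its mass $c$ lies outside $[1/2,2]$, then $c\{1+\log(1.1/c)\}<0.9$.
- Otherwise it repeats a class. By (13), it then pays an overlap of at least $2\rho$.

Replace these components by measures $\hat\nu_i$ of unused classes with $i_0<i\le i_0+j$. Each raises $\Phi$ by at least $1-\rho/2$. Near-optimality therefore leaves no remaining components for large $m$.

Let $I$ be the set of the $j$ classes used by $\nu$. Lemma 6 applies to the components of classes $i\ge0$, since rescaling preserves $J$.

**Step 5: If the type is $(k,K)$ with $k\ge2$, $j\ne k$ and $j\le K$, then $*\notin I$.** Suppose $*\in I$. There are three cases.

*Case $0\notin I$.* Some $i\in\{1,\dots,j\}$ is unused, and it is heavy or light. Replacing class $*$ by $\hat\nu_i$ gains at least $0.99\eta_j-o(1)$.

*Case $0\in I$ and $H\not\subseteq I$.* Replace classes $0$ and $*$ by the first unused heavy class and another unused class in $\{1,\dots,j\}$. This gains at least $7\eta-o(1)$.

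*Case $\{0\}\cup H\subseteq I$.* Now $j\ge k+1$. If $I$ contains light indices, let $i$ be the smallest. Their excesses $\Delta_l$ sum to at most $4\eta_i$, which the overlap of classes $0$ and $i$ cancels. Thus

$$\Phi(\nu)\le j+\{10(k-2)+2.5\}\eta+o(1).$$

Use instead the heavy classes and the first $j-k+2\ge3$ light classes. Their overlaps sum to at most $0.04\eta$, so they achieve at least

$$j+\{10(k-2)+2.96\}\eta-o(1).$$

In each case, the gain is bounded below by a positive constant depending only on $j$. This contradicts near-optimality.

**Step 6: If the type is $(k,K)$ and $j=k$, the decoy is used.** Let $k\ge2$. The classes $H\cup\{0,*\}$ achieve at least

$$k+\{10(k-2)+2.45\}\eta-o(1).$$

If $H\cup\{0\}\not\subseteq I$, summing (E1) gives $\Phi(\nu)\le k+\{10(k-2)+2\}\eta+o(1)$. Hence $I=H\cup\{0,i\}$ for some $i$.

Suppose $i\ne*$. By its overlap with class $0$, this component contributes at most $1+\omega-3\eta_i$. If it is not light, it also contributes at most $1+\omega-\eta$. In its place, $\hat\nu_*$ contributes at least $1+1/m-k\omega$.

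For large $m$, the exchange therefore strictly increases $\Phi$. When $K<\infty$, there are finitely many light indices, so the increase is bounded away from zero. For $k=1$, both conclusions follow directly from (E1) and (E2).

Consequently, every exact optimizer and some near-optimal sequence use class $*$. If $K<\infty$, every near-optimal sequence does. The normalized weight of this component is at least $1/(4k)$.

**Step 7: If $K=\infty$, the decoy can be avoided at vanishing cost.** Replace class $*$ by an unused $\hat\nu_i$ with $m-j<i\le m$. Here $\Delta_i\ge0$, and the overlaps of $\hat\nu_i$ tend to zero by Lemma 6. The sequence remains near-optimal.

**Conclusion.** Apply Step 2 to each $j$.

- If $j\in S$, condition (a) ensures that Step 5 covers every stage. All solution sequences are consistent.
- If $j\in\overline S$, Step 5 covers the stages with $K=K_0$, and Step 7 covers the others. Some solution sequence is consistent.
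- If $j\notin S$, Step 6 gives an inconsistent solution sequence and shows that exact minimizers are inconsistent.
- If $j\notin\overline S$, Step 6 with $K=K_0$ shows that no solution sequence is consistent.

Exact minimizers exist. Indeed, sublevel sets of the KLD to the posterior are weakly compact, and a weak limit of members of $\mathcal Q_j$ that has a density belongs to $\mathcal Q_j$.

For $d>1$, take the product with a normal location model in the other coordinates, whose posterior is denoted $\Pi_n'$. Up to a constant, the objective is that of the first marginal $q^1$ plus $\mathrm{KLD}(q\,\|\,q^1\otimes\Pi_n')$. Since $\Pi_n'$ is mean field normal and consistent, all conclusions are preserved. ∎

### A.6 Proof of Theorem 3

The family $\mathcal Q_{\rm MFN}$ is closed in total variation, so $\tau=\inf_{g\in\mathcal Q_{\rm MFN}}\mathrm{TV}(r,g)>0$. Also $\mathrm{KLD}(r\|\pi)<\infty$. The Donsker–Varadhan formula gives

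$$\mathrm{KLD}(r\|\pi)=\sup_{h\in C_c^\infty}\{\mathbb E_rh-\log\mathbb E_\pi e^h\}.$$

Hence some $f_*\propto\pi e^h$ has $\mathrm{KLD}(r\|f_*)\le\tau^2/8$. By Pinsker's inequality, $\mathrm{TV}(g,f_*)\ge\tau/2$ for all $g\in\mathcal Q_{\rm MFN}$.

Use setting (II) with $b_0=e^{\tau^2/4}$, and a background for which $\{W=0\}$ has positive radius. On that ball, $y\sim\mathcal N(\theta,I_d)$ under $P_\theta$, and the other coordinates are ancillary. Direct Gaussian integration, with exponentially small errors outside the ball, gives almost surely

$$\Lambda_n(A)\sim e^{-F_n(\mathcal N(\bar y_n,\,I_d/n))}\sim n^{-d/2}e^{n|\bar y_n|^2/2}.\tag{17}$$

*The base family.* By (17), the best evidence is at least $(1-o(1))n^{-d/2}$. By Lemma 5, normals with mean in a cell have evidence at most $(1+o(1))e^{-\tau^2/4}n^{-d/2}$. So the means of any solution sequence eventually avoid all cells. Lemma 5(i) and (7) then give consistency.

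*The other families.* Consider the first critical time $n$ of each stage, and the event $n|\bar y_n|^2\le\tau^2/8$. Given the marks, these events all have the same positive probability. They therefore occur infinitely often with positive probability, and hence almost surely by the Hewitt–Savage zero–one law.

Along these times, (12) gives

$$F_n(r^{(m)})\le\tfrac d2\log n-\tau^2/8+o(1).$$

On the other hand, (17) gives $\Lambda_n(A)\le(1+o(1))e^{\tau^2/16}n^{-d/2}$. By (9), (11) and Lemma 4, $\Lambda_n(A^c)=O(n^{-d/2})$. If $q_n$ is consistent, then $q_n(A^c)\to0$, and the log-sum inequality yields

$$F_n(q_n)\ge\sum_{E\in\{A,A^c\}}q_n(E)\log\frac{q_n(E)}{\Lambda_n(E)}\ge\tfrac d2\log n-\tau^2/16-o(1).$$

So $q_n$ is not a solution sequence for any family containing the densities $r^{(m)}$. ∎
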